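# The Price of Slow Forgetting in Kalman Filters: Lower Bounds beyond the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozdoba, Marecek, Tchrakian and Mannor showed that a Kalman filter with non-degenerate process noise forgets exponentially, so that an auto-regression competes with it on every bounded sequence. We study how the cost of competing grows with the forgetting time $\tau$, for scalar observations.

For every convex loss of the forecast error except the square, we prove a converse. A linear class of predictors competes with the filter of a stable system, on all sequences of a sufficiently large fixed amplitude, only if it approximates that filter in the $H^\infty$ norm. Hence average regret $\varepsilon$ can require regression depth $\tau(\log(1/\varepsilon)+O(1))$, already in dimension one. For the squared loss, a depth independent of $\tau$ suffices.

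For the absolute loss and steady-state filters of bounded gain, we also determine what other methods can achieve. In dimension $n\ge3$, for small $\varepsilon$ and $\tau\ge(n/\varepsilon)^8$, regression on $\Theta(n\varepsilon^{-2}\log\tau)$ random filters is necessary and sufficient. In fixed dimension, for large $\tau$ and $T\ge\tau^2$, the minimax regret over all algorithms is $\Theta(\sqrt{T\log\log\tau})$.

## 1 Introduction

Fitting a linear dynamical system (LDS) to a time series is a non-convex problem. Improper learning avoids it by regressing the next observation on features of the past, and asking only that the forecasts be as good as those of a Kalman filter.

Kozdoba et al. (2019) justified this approach for arbitrary bounded sequences. When the process noise is non-degenerate, the weight that the Kalman filter gives to an observation $j$ steps old decays like $e^{-j/\tau}$. The filter is then close to an auto-regression (AR) of depth roughly $\tau\log(1/\varepsilon)$, which on-line gradient descent can learn. They work with the squared loss and observe that the argument extends to other losses. They also show that the approximation can fail without process noise.

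A learner, however, needs to match only the loss of the filter, and may be able to do so with quite different forecasts. A failure of approximation is therefore not a lower bound for learning. Indeed, for the squared loss the depth can be chosen independently of $\tau$.

In this paper, we show that the squared loss is the only exception. Let $\psi$ be any other convex loss of the forecast error, such as the absolute, quantile, Huber or quartic loss. Let $K$ be the transfer function of the Kalman filter of a stable system, and let $V$ be a finite-dimensional space of linear predictors. On sequences of a sufficiently large fixed amplitude, we prove that
$$
\text{worst-case average regret of }V\text{ against }K\;\ge\;c_\psi\inf_{\theta\in V}\Big\|\frac{K-\theta}{1-K}\Big\|_\infty .
$$
The bound also covers on-line algorithms whose coefficients are bounded and change slowly, including that of Kozdoba et al.

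Our contributions are the following.

- We prove the inequality above (Theorem 2). We deduce that for a family of one-dimensional systems, truncating the Kalman filter is optimal up to a constant factor at every depth (Theorem 5).
- We show that other features can do exponentially better than recent observations. For the absolute loss, bounded gain, $n\ge3$, small $\varepsilon$ and $\tau\ge(n/\varepsilon)^8$, the optimal number of random filters has order $n\varepsilon^{-2}\log\tau$. For deterministic filters and any non-quadratic Lipschitz loss, our bounds agree up to a factor $\log\tau$ (Theorem 7).
- We show that no algorithm avoids a dependence on $\tau$. For the absolute loss, steady-state filters of fixed dimension and gain, large $\tau$ and $T\ge\tau^2$, the minimax regret has order $\sqrt{T\log\log\tau}$ (Theorem 11).

## 2 Literature

Anava et al. (2013) used auto-regressions to learn ARMA processes under general losses. After Kozdoba et al. (2019), Tsiamis and Pappas (2020) and Ghai et al. (2020) obtained polylogarithmic regret against the Kalman filter of the system that generates the data. Pai and Zheng (2026) treat bounded adversarial disturbances. The depth in these results depends on the stability margin of the comparator. Lee and Zhang (2020) give $H^\infty$ guarantees for a learned AR filter. Theorem 2 goes in the opposite direction, from small regret to $H^\infty$ approximation.

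Sharan et al. (2018) and Park and Tu (2026) show that short windows predict well without any forgetting, in Kullback–Leibler risk and on data drawn from the model. Theorem 5 shows that the analogous statement fails for auto-regressions on arbitrary sequences, under every non-quadratic loss.

Spectral filtering (Hazan, Singh and Zhang 2017) replaces recent observations by fixed filters. The closest work to Theorem 7 is that of Rashidinejad, Jiao and Russell (2020). They show that polylogarithmically many filters approximate Kalman filters with real closed-loop spectrum, while order $T$ are needed in general. Our upper bound allows any spectrum. It is compatible with their obstruction because we bound the gain and fix the accuracy. Ran-Milo, Assos and Hazan (2026) prove that noiseless systems with $k$ hard modes require $k$ filters. Our lower bound, for Kalman filters on arbitrary sequences, also grows with the forgetting time and the accuracy.

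Several of our tools are borrowed. The special relation between the squared loss and the mean is classical (Savage 1971), and dither is a standard device in nonlinear control. Proposition 6 applies a polynomial of Halász (1983), in the product form used by Totik and Varjú (2007), and we do not claim it as new. Trace arguments and random subspaces for widths go back to Ismagilov (1974) and Kashin (1977). Cuchiero et al. (2020) use random projections to compress filters. Shah et al. (2012) use the Hankel nuclear norm for system identification, and the dyadic estimate in Lemma 8 is a weak form of a theorem of Peller (2003). The lower bound in Theorem 11 adapts the binary-search argument of Ben-David, Pál and Shalev-Shwartz (2009).

## 3 Preliminaries

A system $L=(G,F,v,W)$ of dimension $n$ is given by
$$
h_t=Gh_{t-1}+\xi_t,\qquad Y_t=F'h_t+\zeta_t,
$$
where $Y_t$ is scalar and the noises have covariance $W$ and variance $v$. All systems in this paper are observable and have $W>0$ and $v>0$. We call $L$ *stable* if $G$ has spectral radius less than one.

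Let $R$ be the limiting covariance of the state prediction error, and set
$$
Q=F'RF+v,\qquad A=RF/Q,\qquad Z=G(I-AF').
$$
The Riccati equation reads $R=ZRZ'+vGAA'G'+W$. Theorem 1 of Kozdoba et al. gives $\gamma<1$ with $ZRZ'\le\gamma R$.

A *filter* is a real summable sequence $\theta=(\theta_j)_{j\ge1}$. We write
$$
(\theta Y)_t=\sum_{j\ge1}\theta_jY_{t-j},\quad \theta(z)=\sum_{j\ge1}\theta_jz^j,\quad \|\theta\|_2^2=\sum_j\theta_j^2,\quad \|\theta\|_\infty=\max_{|z|=1}|\theta(z)|.
$$
Sequences that start at $t=1$ are extended by zero. The auto-regressions of depth $s$ form the space $V_s=\operatorname{span}\{z,\dots,z^s\}$.

The steady-state Kalman forecast is $f_t=(KY)_t$, where $K_j=F'Z^{j-1}GA$. With $H=1-K$, we have the standard identities (Anderson and Moore 1979)
$$
H(z)=\frac{\det(I-zG)}{\det(I-zZ)},\qquad v+F'(I-zG)^{-1}W(I-\bar zG')^{-1}F=\frac{Q}{|H(z)|^2}. \tag{1}
$$
The second holds at points of the unit circle where $I-zG$ is invertible.

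For $\tau,M\ge1$, let $S(n,\tau,M)$ be the family of systems of dimension at most $n$ with
$$
\|K\|_\infty\le M,\qquad |K_j|\le Me^{-(j-1)/\tau}\quad\text{for all }j.
$$
We call $M$ the gain and $\tau$ the forgetting time. Every system belongs to such a family, with $M=1+\sqrt{Q/v}$ and $\tau=\max\{1,2/\log(1/\gamma)\}$. Indeed, (1) gives $|H|^2\le Q/v$, and $R\ge vGAA'G'$ gives $K_j^2\le\gamma^{j-1}Q/v$.

Kozdoba et al. start the filter from the identity covariance. A change of basis makes the limiting posterior covariance the identity, so every steady-state filter is one of theirs. For any other initial covariance, the proof of their Theorem 2 shows that the forecasts on a bounded sequence are $f_t+o(1)$. This does not affect limiting average regret. We use steady-state filters throughout.

A *loss* is a convex function $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$, and $\psi'$ denotes its right derivative. It is *non-quadratic* if it is not of the form $cx^2$ with $c\ge0$. The regret of forecasts $\hat y_t$ against $L$ is
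$$
\operatorname{Reg}_T(L)=\sum_{t=1}^T\big[\psi(Y_t-\hat y_t)-\psi(Y_t-f_t)\big].
$$

It is convenient to build hard sequences from stationary processes, which need not be ergodic. For a bounded stationary process $Y$ and a finite-dimensional space $V$ of filters, set
$$
\mathcal E_Y(\theta)=\mathbb E\,\psi\big(Y_0-(\theta Y)_0\big),\qquad \Delta(L,V,Y)=\inf_{\theta\in V}\mathcal E_Y(\theta)-\mathcal E_Y(K).
$$
Let $\Delta_B(L,V)$ be the supremum of $\Delta(L,V,Y)$ over processes with $|Y_t|\le B$. Every filter $\delta$ satisfies $\mathbb E(\delta Y)_0^2\le\|\delta\|_\infty^2\,\mathbb EY_0^2$. Hence, for a 1-Lipschitz loss,
$$
\Delta_B(L,V)\le B\inf_{\theta\in V}\|K-\theta\|_\infty. \tag{2}
$$

Lower bounds on $\Delta$ transfer to individual sequences. Fix a basis $b^1,\dots,b^d$ of $V$. A *slow learner of radius $D$* forecasts $\hat y_t=\sum_iw_{t,i}(b^iY)_t$, where $|w_t|\le D$ and $\sum_{t\le T}|w_{t+1}-w_t|=o(T)$. Projected gradient descent with vanishing step sizes is a slow learner. In particular, so is Algorithm 1 of Kozdoba et al., run with any loss.

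**Lemma 1.** *For every stationary process $Y$ bounded by $B$, there are random periodic sequences $y^1,y^2,\dots$, bounded by $B$, with the following property. Fix any $L$, $V$, $D$ and $\eta>0$. With probability tending to one as $J\to\infty$, every slow learner of radius $D$ on $V$ satisfies*
$$
\liminf_{T\to\infty}\operatorname{Reg}_T(L)/T\ge\Delta(L,V,Y)-\eta\quad\text{on }y^J.
$$

The proof is in Appendix A.

## 4 Regret and AR Approximation

Our main result is a converse to (2).

**Theorem 2 (Regret Forces Approximation).** *For every non-quadratic loss $\psi$ there are $B_\psi,c_\psi>0$ with the following property. If $L$ is stable, $V$ is a finite-dimensional space of filters, and $B\ge B_\psi\|1/H\|_\infty$, then*
$$
\Delta_B(L,V)\ge c_\psi\inf_{\theta\in V}\|(K-\theta)/H\|_\infty .
$$

For the squared loss, $\psi'(e)$ is proportional to the error $e$. For any other loss, we can add zero-mean noise to $e$ and move the mean of $\psi'(e)$ by changing the shape of that noise. The two means can then oscillate with any phase difference. We first construct such a noise. Below, $\varphi$ and $\chi$ are independent uniform angles.

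**Lemma 3 (Dither).** *Let $\psi$ be non-quadratic. There are a real trigonometric polynomial $\Phi(\varphi,\chi)$, a number $a>0$ and a complex number $m\neq0$ such that $\mathbb E_\chi\Phi(\varphi,\chi)=0$ for all $\varphi$, and*
$$
m_\beta:=\mathbb E\big[\psi'\big(\Phi(\varphi,\chi)+a\cos(\varphi+\beta)\big)e^{i\varphi}\big]
$$
*satisfies $|m_\beta-m|\le|m|/2$ for all real $\beta$.*

*Proof.* The continuity points of $\psi'$ are dense. For two such points $x<0<y$, the zero-mean law on $\{x,y\}$ gives $\psi'$ the mean
$$
\frac{y\psi'(x)-x\psi'(y)}{y-x}.
$$
Suppose that this mean equals one number $u$ for all pairs. Then $(\psi'(x)-u)/x=(\psi'(y)-u)/y$ for all pairs, so $\psi'$ is affine. Since $\psi\ge0$ and $\psi(0)=0$, this forces $\psi=cx^2$, a contradiction.

There are therefore zero-mean step functions $p_0(\chi),p_1(\chi)$, whose values are continuity points of $\psi'$, with $\mathbb E\psi'(p_0)\ne\mathbb E\psi'(p_1)$. Let $\Phi_0$ equal $p_0(\chi)$ for $0\le\varphi<\pi$ and $p_1(\chi)$ otherwise. Then
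$$
m:=\mathbb E[\psi'(\Phi_0)e^{i\varphi}]=\frac i\pi\big(\mathbb E\psi'(p_0)-\mathbb E\psi'(p_1)\big)\ne0 .
$$

The Fejér means of $\Phi_0$ are uniformly bounded, have zero mean in $\chi$, and converge to $\Phi_0$ in measure. The function $\psi'$ is locally bounded and is continuous at the finitely many values of $\Phi_0$. Hence $m_\beta\to m$, uniformly in $\beta$, when $\Phi$ runs through the Fejér means and $a\to0$. ∎

*Proof of Theorem 2.* Let $B_\psi$ be $a$ plus the sum of the moduli of the Fourier coefficients of $\Phi$, and let $c_\psi=a|m|/4$. Give the finite-dimensional space $X=V+\mathbb RK$ the norm $\|\delta\|=\|\delta/H\|_\infty$. Each stationary $Y$ bounded by $B$ defines a linear functional on $X$,
$$
\lambda_Y(\delta)=\mathbb E\big[\psi'\big(Y_0-(KY)_0\big)\,(\delta Y)_0\big].
$$
We claim that for every $\delta\in X$ there is such a $Y$ with
$$
\lambda_Y(\delta)\ge2c_\psi\|\delta\|. \tag{3}
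$$

Fix real numbers $\omega,\beta$. Take independent uniform angles $\varphi,\chi,\nu$, and define the stationary process
$$
e_t=\Phi(\varphi+t\omega,\chi+t\nu)+a\cos(\varphi+t\omega+\beta).
$$
Since $L$ is stable, (1) shows that $1/H$ has summable Taylor coefficients. Let $Y$ be obtained by applying $1/H$ to $e$, so that $Y-KY=e$. Every path of $e$ is a finite sum of complex exponentials whose amplitudes add up to at most $B_\psi$. Therefore $|Y_t|\le B_\psi\|1/H\|_\infty\le B$.

For $j\ge1$, the angle $\chi-j\nu$ is uniform and independent of $(\varphi,\chi)$. Since $\Phi$ has zero mean in its second argument,
$$
\mathbb E[\psi'(e_0)e_{-j}]=a\,\mathbb E[\psi'(e_0)\cos(\varphi-j\omega+\beta)]=a\operatorname{Re}\big(m_\beta e^{i\beta}e^{-ij\omega}\big).
$$
Now $\delta Y=(\delta/H)e$, and $\delta/H$ has no constant term. Summing over $j\ge1$ gives
$$
\lambda_Y(\delta)=a\operatorname{Re}\big(m_\beta e^{i\beta}(\delta/H)(e^{-i\omega})\big).
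$$
Choose $\omega$ to maximize $|(\delta/H)(e^{-i\omega})|$, and then $\beta$ so that $me^{i\beta}(\delta/H)(e^{-i\omega})\ge0$. Lemma 3 yields (3).

The set of all $\lambda_Y$ is convex, because a mixture of stationary processes is stationary. By (3) and separation, its closure contains the dual ball of radius $2c_\psi$. A convex set in finite dimension contains the interior of its closure, so the set itself contains the dual ball of radius $c_\psi$. By the Hahn–Banach theorem, there is thus a process $Y$ with
$$
\lambda_Y|_V=0,\qquad\lambda_Y(K)=c_\psi\inf_{\theta\in V}\|K-\theta\|.
$$
For this process and every $\theta\in V$, convexity of $\psi$ gives
$$
\mathcal E_Y(\theta)-\mathcal E_Y(K)\ge\lambda_Y(K-\theta)=\lambda_Y(K).\qquad∎
$$

We now apply the theorem to systems whose process noise tends to zero.

**Example 4.** For $0<\rho<1$, let $L_\rho$ be the one-dimensional system
$$
F=v=1,\qquad G=\frac{1+\rho}2,\qquad W=\frac{(1-\rho)^2(2+\rho)}{4\rho}.
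$$
The Riccati equation $R=G^2R/(R+1)+W$ has the positive solution $R=(1-\rho)/(2\rho)$. Hence
$$
Z=\rho,\qquad K(z)=\frac{(1-\rho)z}{2(1-\rho z)},\qquad\sum_j|K_j|=\frac12 .
$$

**Theorem 5 (Optimal Depth).** *Let $\psi$ be non-quadratic and let $B\ge2B_\psi$. There are $c,C>0$, depending only on $\psi$ and $B$, such that for all $0<\rho<1$ and $s\ge1$,*
$$
c\rho^s\le\Delta_B(L_\rho,V_s)\le C\rho^s .
$$

*Proof.* Truncating $K$ at depth $s$ changes each forecast by at most $B\rho^s/2$. Both errors lie in $[-2B,2B]$, where $\psi$ is Lipschitz. This gives the upper bound.

For $\theta\in V_s$, the filter $\delta=K-\theta$ has $\delta_j=\frac12(1-\rho)\rho^{j-1}$ for $j>s$. Integrating against the uniform probability measure on the circle,
$$
\frac{(1-\rho)\rho^s}{2(1-\rho^2)^2}=\sum_{i,l\ge0}\delta_{s+1+i+l}\,\rho^{i+l}=\int\frac{\delta(z)\bar z^{\,s+1}}{(1-\rho\bar z)^2}\le\frac{\|\delta\|_\infty}{1-\rho^2}.
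$$
Thus $\|\delta\|_\infty\ge\rho^s/4$. Since $\frac12\le|H|\le\frac32$, Theorem 2 gives the lower bound with $c=c_\psi/6$. ∎

Write $\rho=e^{-1/\tau}$ with $\tau\ge1$. For small $\varepsilon$, the least depth that achieves $\Delta_B\le\varepsilon$ is
$$
s=\tau\big(\log(1/\varepsilon)+O(1)\big),
$$
uniformly in $\tau$. Here $\tau\sim\frac{\sqrt3}2W^{-1/2}$ as $W\to0$. By Lemma 1, for every depth $s$ and radius $D$ there is a periodic sequence on which the algorithm of Kozdoba et al., run with the loss $\psi$, has limiting average regret at least $c\rho^s/2$. For the losses $|x|^p$ with $p\ge1$ and $p\ne2$, scaling extends the theorem to every $B>0$.

We end the section by showing that the squared loss has to be excluded.

**Proposition 6.** *Let $\psi(x)=x^2$ and let $L$ have dimension $n$. Then $\Delta_B(L,V_{nr})\le(e^{4n/r}-1)B^2$ for every integer $r\ge1$.*

*Proof.* Halász (1983) constructed a polynomial $p$ of degree at most $r$ with $p(0)=1$, $p(1)=0$ and $|p|\le e^{2/r}$ on the unit disc. Taking real parts of the coefficients preserves these properties. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Z$. By (1),
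$$
P(z)=H(z)\prod_ip(\lambda_iz)
$$
is a real polynomial of degree at most $nr$, with $P(0)=1$ and $|P|\le e^{2n/r}|H|$ on the circle. So $\theta=1-P$ lies in $V_{nr}$ and satisfies $\mathcal E_Y(\theta)\le e^{4n/r}\mathcal E_Y(K)$. This proves the bound if $\mathcal E_Y(K)\le B^2$. Otherwise take $\theta=0$. ∎

## 5 Regression on Other Filters

We next ask how many features are needed if they may be arbitrary filters. Fix $\psi$, $B$, $\varepsilon$ and the family $S=S(n,\tau,M)$. We define two quantities.

- $d_{\rm det}$ is the least dimension of a space $V$ with $\Delta_B(L,V)\le\varepsilon$ for all $L\in S$.
- $d_{\rm rand}$ is the least $d$ for which a random space $V$ of dimension at most $d$ satisfies $\mathbb P(\Delta(L,V,Y)\le\varepsilon)\ge2/3$, for each $L\in S$ and each stationary $Y$ bounded by $B$.

In the second definition, the data are chosen before the filters are drawn.

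**Theorem 7 (Number of Filters).** *Let $n\ge3$, $0<\varepsilon\le\varepsilon_0$ and $\tau\ge(n/\varepsilon)^8$. The positive constants $\varepsilon_0,c,C$ depend only on $\psi$, $B$ and $M$.*

1. *If $\psi$ is Lipschitz, then $d_{\rm rand}\le Cn\varepsilon^{-2}\log\tau$ and $d_{\rm det}\le Cn\varepsilon^{-2}\log^2\tau$.*
2. *If $\psi$ is non-quadratic and $B\ge2B_\psi$, then $d_{\rm det}\ge cn\varepsilon^{-2}\log\tau$.*
3. *If $\psi(x)=|x|$ and $B\ge2$, then $d_{\rm rand}\ge cn\varepsilon^{-2}\log\tau$.*

We begin with two bounds on the coefficients that do not involve $\tau$. Let $I_m$ be the set of integers in $[2^m,2^{m+1})$.

**Lemma 8.** *Every $L\in S(n,\tau,M)$ satisfies*
$$
\sum_jjK_j^2\le nM^2,\qquad\sum_{m\ge0}2^{m/2}\Big(\sum_{j\in I_m}K_j^2\Big)^{1/2}\le7nM .
$$

*Proof.* The Hankel matrix with entries $K_{i+l+1}=F'Z^iZ^lGA$, for $i,l\ge0$, has rank at most $n$. After reflecting one index it is a submatrix of convolution with $K$, so its operator norm is at most $M$. Its squared Frobenius norm is $\sum_jjK_j^2$, which gives the first bound.

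Its nuclear norm is at most $nM$. For $m\ge2$, consider the block with rows in $[2^{m-2},2^{m-1})$ and columns in $[2^{m-1},2^{m+1})$. Each row contains all $K_j$ with $j\in I_m$, so the $m$-th summand is at most twice the Frobenius norm of the block. Blocks whose indices $m$ have the same parity share no row or column, so their nuclear norms add up to at most $nM$. The terms with $m\ge2$ therefore contribute at most $4nM$. The other two contribute at most $(1+\sqrt2)M$. ∎

*Proof of Theorem 7, part 1.* We may assume that $\psi$ is 1-Lipschitz. Put $N=\lceil\tau^2\rceil$, so that
$$
\sum_{j>N}|K_j|\le M(1+\tau)e^{-\tau}\le M/\tau .
$$
Let $\Xi$ be a $d\times N$ matrix of independent standard Gaussians, and let $V$ be spanned by the filters
$$
b^i_j=\Xi_{ij}/\sqrt j,\qquad1\le j\le N .
$$
Set $u=(\sqrt jK_j)_{j\le N}$. By Lemma 8, $|u|\le M\sqrt n$.

For the first bound, take $\theta=d^{-1}\sum_i(\Xi u)_ib^i$. Given the observations, let $x=(Y_{t-j}/\sqrt j)_{j\le N}$, so that $|x|^2\le B^2(1+\log N)$. Then $(\theta Y)_t=\langle\Xi u,\Xi x\rangle/d$ has mean $\langle u,x\rangle$ and variance at most $2|u|^2|x|^2/d$. Hence
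$$
\mathbb E_\Xi\big|(\theta Y)_t-f_t\big|\le MB\sqrt{2n(1+\log N)/d}+MB/\tau. \tag{4}
$$
For $d\ge Cn\varepsilon^{-2}\log\tau$ this is at most $\varepsilon/3$. Averaging over $Y$ and applying Markov's inequality bounds $d_{\rm rand}$.

For the second bound we use the $M^*$ bound (Vershynin 2018, Theorem 9.4.2). It states that every bounded set $\mathcal T\subset\mathbb R^N$ satisfies
$$
\mathbb E\operatorname{diam}(\mathcal T\cap\ker\Xi)\le Cw(\mathcal T)/\sqrt d,
$$
where $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$ for a standard Gaussian vector $g$.

Let $\mathcal T$ be the convex hull of the vectors $(\cos(j\omega+\beta)/\sqrt j)_{j\le N}$ over all real $\omega,\beta$. In the coordinates $\sqrt j\,\theta_j$, this is the dual unit ball of $\|\cdot\|_\infty$, and $V$ is the row space of $\Xi$. By duality, for all $L\in S$ at once,
$$
\inf_{\theta\in V}\|K-\theta\|_\infty\le\max_{x\in\mathcal T\cap\ker\Xi}\langle u,x\rangle+\frac M\tau\le M\sqrt n\operatorname{diam}(\mathcal T\cap\ker\Xi)+\frac M\tau .
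$$

It remains to bound $w(\mathcal T)=\mathbb E\max_\omega|\sum_{j\le N}g_je^{ij\omega}/\sqrt j|$. By Bernstein's inequality for polynomials, the maximum is at most twice the maximum over $8N$ equally spaced points. At each point, the real and imaginary parts are Gaussian with variance at most $1+\log N$. So $w(\mathcal T)\le C\log N$. Some $\Xi$ therefore makes the distance at most $CM\sqrt{n/d}\,\log N+M/\tau$, and (2) finishes the proof. ∎

Estimate (4) holds for every individual bounded sequence. So does the time-averaged form of (2), by Parseval's identity. On-line gradient descent on these features (Zinkevich 2003) thus attains limiting average regret at most $\varepsilon$, in expectation over the filters in the random case.

For the lower bounds we need a large supply of Kalman filters. The next lemma is proved in Appendix B.

**Lemma 9.** *Let $K$ be a real rational function of degree at most $r$, with $K(0)=0$ and $|K|\le\frac12$ on the closed unit disc. Then $K$ is the Kalman filter of a stable system of dimension $r+1$.*

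The hard filters have about $n/2$ narrow resonances, with random signs, a random shift in frequency and a random common width. A fixed space of filters must divide its dimension among the order $\log\tau$ possible widths.

**Lemma 10.** *Let $n\ge3$, $0<\eta\le1/128$ and $\tau\ge(n/\eta)^8$. There is a random pair $(L,\mu)$ with the following properties. The system $L\in S(n,\tau,1)$ is stable, $\|K\|_\infty\le\frac12$, $\|K\|_2\le\eta^2$, and $\mu$ is a probability measure on the circle. For every fixed $V$ of dimension $d\le10^{-7}n\eta^{-2}\log\tau$, with probability at least $\frac12$,*
$$
\|K-\theta\|_2+\int|K-\theta|\,d\mu>\eta\quad\text{for all }\theta\in V. \tag{5}
$$

*Proof.* Let $k=\lfloor(n-1)/2\rfloor\ge n/4$ and $\kappa=\pi/(k+2)$. Draw, independently and uniformly, signs $\sigma_1,\dots,\sigma_k$, a shift $\omega\in[0,\kappa)$, and a width
$$
\alpha\in\{2^{-i}\tau^{-1/2}:\ i\in\mathbb Z,\ 0\le i\le\tfrac12\log_2\tau\}.
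$$
There are at least $\frac12\log\tau$ widths, all in $[1/\tau,(\eta/n)^4]$. Put $\rho=1-\alpha$ and $\omega_l=\omega+l\kappa$, and define
$$
K(z)=\frac{\alpha z}4\sum_{l=1}^k\sigma_l\Big(\frac1{1-\rho e^{-i\omega_l}z}+\frac1{1-\rho e^{i\omega_l}z}\Big).
$$

The angles $\pm\omega_l$ are $\kappa$-separated. If $0\le r\le1$ and $\kappa/2\le|x|\le\pi$, then $|1-re^{ix}|\ge\sin(\kappa/2)\ge1/(k+2)$. So at any point of the closed disc, all but at most one of the $2k$ fractions have modulus at most $k+2$. These add up to at most $2k(k+2)\le n^2$, and the remaining one has modulus at most $1/\alpha$. Hence $|K|\le(1+\alpha n^2)/4\le\frac12$.

Also $|K_j|\le\frac12k\alpha\rho^{j-1}$, which gives $|K_j|\le e^{-(j-1)/\tau}$ and $\|K\|_2\le\frac12k\sqrt\alpha\le\eta^2$. Lemma 9 provides the system $L$.

For a filter $\theta$, write $\tilde\theta(z)=\theta(z)/z$ and define
$$
\Lambda(\theta)=\frac1k\sum_{l=1}^k\sigma_l\operatorname{Re}\big[\tilde\theta(\rho e^{i\omega_l})-\tilde\theta(\rho^2e^{i\omega_l})\big].
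$$
Let $\mu$ be the average of the Poisson measures of these $2k$ evaluation points. Then
$$
|\Lambda(\theta)|\le2\int|\theta|\,d\mu. \tag{6}
$$
At each evaluation point, we separate the resonant fraction of $K$ from the others. This gives
$$
\Lambda(K)\ge\frac14\Big(\frac\alpha{1-\rho^2}-\frac\alpha{1-\rho^3}-2\alpha n^2\Big)\ge\frac14\Big(\frac{\rho^2}6-2\alpha n^2\Big)\ge\frac1{32}. \tag{7}
$$

Next we show that $\Lambda$ is small on any fixed filter. Put $q_j=\rho^j-\rho^{2j}$. Then $q_0=0$, and $0\le q_j\le\min\{j\alpha,1/(j\alpha)\}$ for $j\ge1$. The sum of $q_j^2$ over the dyadic widths is therefore less than $3$, so $\mathbb Eq_j^2\le6/\log\tau$. Averaging first over the signs and then over $\omega$,
$$
\mathbb E\Lambda(\theta)^2\le\frac1{k^2\kappa}\,\mathbb E\int_0^\pi\Big|\sum_{j\ge0}\theta_{j+1}q_je^{ijx}\Big|^2dx=\frac{k+2}{k^2}\sum_{j\ge0}\theta_{j+1}^2\,\mathbb Eq_j^2\le\frac{18\|\theta\|_2^2}{k\log\tau}.
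$$
Summing over an orthonormal basis of $V$, we find that the norm of $\Lambda$ on $(V,\|\cdot\|_2)$ satisfies
$$
\mathbb E\|\Lambda|_V\|^2\le\frac{72d}{n\log\tau}.
$$

Suppose that (5) fails for some $\theta\in V$. Then $\|\theta\|_2\le2\eta$, while (6) and (7) give $\Lambda(\theta)\ge\frac1{32}-2\eta\ge\frac1{64}$. So $\|\Lambda|_V\|\ge1/(128\eta)$. By Markov's inequality, this has probability at most $72\cdot128^2\eta^2d/(n\log\tau)\le\frac12$. ∎

*Proof of Theorem 7, part 2.* Apply Lemma 10 with $\eta=\varepsilon\max\{1,4/c_\psi\}$. For any $V$ of the dimension allowed there, some $L\in S$ has $\frac12\le|H|\le\frac32$ and $\inf_{\theta\in V}\|K-\theta\|_\infty\ge\eta/2$. Theorem 2 gives $\Delta_B(L,V)\ge c_\psi\eta/3>\varepsilon$. ∎

The process supplied by Theorem 2 depends on $V$. Part 3 needs a process that does not, and we construct one in Appendix C.

## 6 An Algorithm and Regret Bounds

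In this section we place no restriction on the learner.

**Theorem 11 (Minimax Regret).** *There are absolute constants $c,C,\tau_0>0$ such that the following holds for all $\tau\ge\tau_0$ and $B>0$.*

1. *For every 1-Lipschitz loss, every horizon $T$ and every sequence bounded by $B$, the algorithm below satisfies*
$$
\sup_{L\in S(n,\tau,M)}\operatorname{Reg}_T(L)\le CnMB\sqrt{T\log\log\tau}.
$$
2. *For the absolute loss, $T\ge\tau^2$ and any possibly randomized algorithm, some sequence bounded by $B$ gives*
$$
\mathbb E\sup_{L\in S(1,\tau,1)}\operatorname{Reg}_T(L)\ge cB\sqrt{T\log\log\tau}.
$$

The algorithm runs gradient descent on each dyadic block of lags and combines the blocks by exponential weights. Let $J$ be the least integer with $2^J\ge\tau^2$. Define
$$
x_t^m=2^{-m/2}(Y_{t-j})_{j\in I_m}\quad(0\le m<J),\qquad x_t^J=(Y_{t-j}/j)_{j\ge2^J}.
$$
Each of these vectors has Euclidean norm at most $B$.

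**Algorithm.** Set $U=8nM$ and $\lambda=B^{-1}\sqrt{2\log(J+1)/T}$. Start from $w^m=0$ and $p_m=1/(J+1)$ for $0\le m\le J$. At each time $t$:

1. Predict $\hat y_t=U\sum_mp_m\langle w^m,x_t^m\rangle$.
2. Observe $Y_t$ and set $g_t=-\psi'(Y_t-\hat y_t)$.
3. Multiply each $p_m$ by $\exp(-\lambda g_t\langle w^m,x_t^m\rangle)$ and normalize.
4. Replace each $w^m$ by the projection of $w^m-g_tx_t^m/(B\sqrt T)$ onto the unit ball.

*Proof of part 1.* Let $\Sigma^m=\sum_tg_tx_t^m$. Consider the linear losses $g_t\langle w,x_t^m\rangle$. Gradient descent has regret at most $B\sqrt T$ against the unit ball (Zinkevich 2003). Exponential weights has regret at most $B\sqrt{2T\log(J+1)}$ against the best block (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Hence
$$
\sum_tg_t\hat y_t\le U\Big(-\max_m|\Sigma^m|+B\sqrt T+B\sqrt{2T\log(J+1)}\Big).
$$

The Kalman forecast is $f_t=\sum_m\langle u^m,x_t^m\rangle$, where $u^m=2^{m/2}(K_j)_{j\in I_m}$ for $m<J$ and $u^J=(jK_j)_{j\ge2^J}$. For $\tau\ge\tau_0$,
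$$
|u^J|\le M\sum_{j\ge\tau^2}je^{-(j-1)/\tau}\le M.
$$
Together with Lemma 8, this gives $\sum_m|u^m|\le U$. Thus $\sum_tg_tf_t\ge-U\max_m|\Sigma^m|$. By convexity, $\operatorname{Reg}_T(L)\le\sum_tg_t(\hat y_t-f_t)$. The result follows because $J=O(\log\tau)$. ∎

*Proof of part 2.* By scaling, assume $B=4$. Let $m$ be the largest integer such that $q=2^m$ satisfies $q^{2q}\le\tau$. Then $m$ has order $\log\log\tau$. For $1\le i\le q$ put $\alpha_i=q^{-2i}$. Let $K^i$ and $f_t^i$ be the filter and the forecasts of the system $L_{1-\alpha_i}$ of Example 4, which lies in $S(1,\tau,1)$.

We take $Y_t=x_t+3\sigma_t$. Here the $\sigma_t$ are independent uniform signs, and $x_t\in[-1,1]$ is determined by the earlier signs. Any algorithm has expected loss at least $3$ in each round. Since $|f_t^i|\le2$, we have $|Y_t-f_t^i|=3+\sigma_t(x_t-f_t^i)$. The expected regret is therefore at least
$$
\mathbb E\max_i\sum_t\sigma_tf_t^i. \tag{8}
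$$

The sequence $x$ performs a binary search over $i$, in $m$ epochs of length $\ell=\lfloor T/m\rfloor$. After the last epoch, $x_t=0$. We maintain an interval of indices, initially $\{1,\dots,q\}$.

At the start of an epoch, let $i_0$ be the last index in the lower half of the interval. During the epoch, $x_t=\pm1$ is a square wave that changes sign every $p=q^{2i_0+1}$ steps. Call an index $i$ *fast* in this epoch if $i\le i_0$, and *slow* otherwise. Then $\alpha_ip\ge q$ for fast indices and $\alpha_ip\le1/q$ for slow ones.

Let $\Sigma$ be the sum of $\sigma_tx_t$ over the epoch. We keep the lower half of the interval if $\Sigma>0$, and the upper half otherwise. The surviving index $i^*$ is fast in exactly those epochs in which $\Sigma>0$.

Define $r_t^i=f_t^i-\frac12x_t\mathbf 1\{i\text{ is fast at time }t\}$. Then
$$
\sum_t\sigma_tf_t^{i^*}=\frac12\sum_{\text{epochs}}\max\{\Sigma,0\}+\sum_t\sigma_tr_t^{i^*}. \tag{9}
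$$
Each $\Sigma$ is a sum of $\ell$ independent uniform signs, so the first term has expectation at least $c\sqrt{mT}$.

To bound the second term, fix $i$ and put $\alpha=\alpha_i$. Write
$$
f_t^i=\tfrac12X_t+3(K^i\sigma)_t,\qquad X_t=\alpha\sum_{j\ge1}(1-\alpha)^{j-1}x_{t-j}.
$$
We use three estimates.

- Suppose that $i$ is fast. At the $u$-th step of a constant run of $x$, we have $|X_t-x_t|\le2(1-\alpha)^{u-1}$. An epoch has at most $\ell/p+1$ runs, so $\sum(X_t-x_t)^2\le4\ell/q+4\tau$ over the epoch.
- Suppose that $i$ is slow. Sums of $x$ over intervals within the epoch have modulus at most $p$. By Abel summation, the current epoch contributes at most $\alpha p\le1/q$ to $|X_t|$. At the $u$-th step of the epoch, earlier epochs contribute at most $(1-\alpha)^{u-1}$. So $\sum X_t^2\le2\ell/q^2+2\tau$ over the epoch.
- At all times, $\mathbb E(K^i\sigma)_t^2\le\|K^i\|_2^2\le\alpha\le q^{-2}$.

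Fewer than $m$ steps follow the last epoch, and $|r_t^i|\le2$ there. Altogether, $\sum_t\mathbb E(r_t^i)^2\le C(T/q+m\tau)$. Each $r_t^i$ is determined by the signs before time $t$, so
$$
\mathbb E\max_i\Big|\sum_t\sigma_tr_t^i\Big|\le\Big(\sum_{i,t}\mathbb E(r_t^i)^2\Big)^{1/2}\le\sqrt{C(T+qm\tau)}\le\sqrt{2CT}.
$$
The last step uses $qm\le\tau$ and $T\ge\tau^2$.

By (9), the quantity (8) is at least $c\sqrt{mT}-\sqrt{2CT}$. This is at least $\frac c2\sqrt{mT}$ when $\tau_0$ is large. Some realization of the signs gives the required sequence. ∎

## 7 Conclusions

For every non-quadratic loss, competing with the Kalman filter of a stable system by linear regression, with slowly changing coefficients, requires approximating the filter. In this sense process noise is essential to the regret guarantee of Kozdoba et al., and their truncation cannot be improved in general. For the absolute loss, in the parameter ranges stated above, a forgetting time $\tau$ costs a factor $\tau$ in regression depth, $\log\tau$ in the number of random filters, and $\sqrt{\log\log\tau}$ in regret.

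Two gaps remain. Our bounds on $d_{\rm det}$ differ by a factor $\log\tau$, and Theorem 11 does not determine the dependence of the regret on $n$ and $M$. We have also not treated losses that depend on the observation and the forecast other than through their difference.

## References

- Anava, O., Hazan, E., Mannor, S., and Shamir, O. (2013). Online learning for time series prediction. *COLT*.
- Anderson, B. D. O., and Moore, J. B. (1979). *Optimal Filtering*. Prentice-Hall.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cuchiero, C., Gonon, L., Grigoryeva, L., Ortega, J.-P., and Teichmann, J. (2020). Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615.
- Ghai, U., Lee, H., Singh, K., Zhang, C., and Zhang, Y. (2020). No-regret prediction in marginally stable systems. arXiv:2002.02064.
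- Halász, G. (1983). On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*. Birkhäuser.
- Hazan, E., Singh, K., and Zhang, C. (2017). Learning linear dynamical systems via spectral filtering. arXiv:1711.00946.
- Ismagilov, R. S. (1974). Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials. *Russian Math. Surveys* 29.
- Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izvestiya* 11.
- Kozdoba, M., Marecek, J., Tchrakian, T., and Mannor, S. (2019). On-line learning of linear dynamical systems: Exponential forgetting in Kalman filters. *AAAI*. arXiv:1809.05870.
- Lee, H., and Zhang, C. (2020). Robust guarantees for learning an autoregressive filter. *ALT*. arXiv:1905.09897.
- Pai, C.-F., and Zheng, Y. (2026). Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364.
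- Park, S., and Tu, S. (2026). Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.
- Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.
- Ran-Milo, Y., Assos, A., and Hazan, E. (2026). A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.
- Rashidinejad, P., Jiao, J., and Russell, S. (2020). SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.
- Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66.
- Shah, P., Bhaskar, B. N., Tang, G., and Recht, B. (2012). Linear system identification via atomic norm regularization. *CDC*.
- Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *STOC*.
- Totik, V., and Varjú, P. (2007). Polynomials with prescribed zeros and small norm. *Acta Sci. Math. (Szeged)* 73.
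- Tsiamis, A., and Pappas, G. (2020). Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proof of Lemma 1

Take independent copies $Y^1,\dots,Y^J$ of the two-sided process $Y$. Let $y^J$ repeat forever the concatenation of the blocks $(Y_1^r,\dots,Y_J^r)$, for $r=1,\dots,J$.

For $|w|\le D$, write $\theta_w=\sum_iw_ib^i$. The errors of $K$ and of all $\theta_w$ lie in a fixed bounded interval, on which $\psi$ is Lipschitz. Let $X_r(w)$ be the average excess loss of $\theta_w$ over $K$ on the process $Y^r$ at times $1,\dots,J$.

The functions $X_r$ are independent. They are bounded and Lipschitz in $w$, with constants independent of $J$, and $\mathbb EX_r(w)\ge\Delta(L,V,Y)$. By Chebyshev's inequality on a finite net of the ball, with probability tending to one,
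$$
\min_{|w|\le D}\frac1J\sum_rX_r(w)\ge\Delta(L,V,Y)-\eta/2 .
$$

At position $i$ of block $r$, the outputs of a filter $\theta$ on $y^J$ and on $Y^r$ differ by at most $2B\sum_{j\ge i}|\theta_j|$. The average of this bound over $i\le J$ tends to zero, for $K$ and uniformly over the $\theta_w$. So for large $J$, on the event above, every fixed $w$ has average excess loss at least $\Delta(L,V,Y)-\eta$ on every period of $y^J$.

Finally, fix such a $J$ and a slow learner. Replacing $w_t$ by its value at the start of the current period changes the total loss by at most $CJ^2\sum_{t\le T}|w_{t+1}-w_t|=o(T)$. ∎

## B Proof of Lemma 9

Write $1-K=a/c$, where $a$ and $c$ are real polynomials of degree at most $r$, have no zeros in the closed disc, and satisfy $a(0)=c(0)=1$. Let $G$ be the $(r+1)\times(r+1)$ matrix with first column $(-a_1,\dots,-a_r,0)'$, ones on the superdiagonal, and zeros elsewhere. Let $F=(1,0,\dots,0)'$. With $p(z)=(1,z,\dots,z^r)$, we have
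$$
\det(I-zG)=a(z),\qquad F'(I-zG)^{-1}=p(z)/a(z).
$$
The first identity shows that $G$ is stable. The second shows that $(G,F)$ is observable, since $p(z)x$ vanishes identically only for $x=0$.

For small $v>0$, the trigonometric polynomial $|c|^2-v|a|^2-(r+1)v$ is positive on the circle. By the Fejér–Riesz theorem, it equals $|p(z)u|^2$ for some $u\in\mathbb R^{r+1}$. Set $W=uu'+vI>0$.

For this system, the second identity in (1) reads $|c/a|^2=Q/|H|^2$. So $Hc/a$ has constant modulus on the circle. It is analytic and zero-free on the closed disc, hence constant, and its value at zero is one. Thus $H=a/c$. ∎

## C Proof of Theorem 7, Part 3

Take $(L,\mu)$ from Lemma 10 with $\eta=100\varepsilon$. We construct a process $Y$ from $(L,\mu)$ alone.

Let $x$ be a stationary process with $|(Hx)_t|\le\frac14$, where $Hx=x-Kx$. Given $x$, draw independent $e_t\in\{-1,0,1\}$ with $\mathbb P(e_t=0)=\frac34$ and mean $(Hx)_t$. Put $Y=Kx+e$. Given $x$, the variables $Y_t-x_t$ are independent and centered, with variance at most $\frac14$. Since $Y-KY=e-K(Y-x)$,
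$$
\mathcal E_Y(K)\le\tfrac14+\tfrac12\|K\|_2\le\tfrac14+\tfrac12\eta^2 .
$$
Given $x$, every constant $u$ satisfies $\mathbb E|e_0+u|\ge\frac14+\frac12|u|$, and $e_0$ is independent of the past of $Y$. So for every filter $\theta$,
$$
\mathcal E_Y(\theta)\ge\tfrac14+\tfrac12\,\mathbb E\big|(Kx)_0-(\theta Y)_0\big|. \tag{10}
$$

We use two choices of $x$. The first is $x=0$. Then $X=(\theta Y)_0$ has $\mathbb EX^2=\|\theta\|_2^2/4$ and $\mathbb EX^4\le\|\theta\|_2^4/4$. By Hölder's inequality, the expectation in (10) is at least
$$
(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\|\theta\|_2/4 .
$$

The second is $x_t=\frac16\cos(\varphi+t\omega)$, where $e^{i\omega}$ has law $\mu$ and $\varphi$ is an independent uniform angle. This is allowed because $|H|\le\frac32$. By Jensen's inequality given $x$, the expectation in (10) is at least
$$
\mathbb E\big|((K-\theta)x)_0\big|=\frac1{3\pi}\int|K-\theta|\,d\mu .
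$$

Let $Y$ be the equal mixture of the two resulting processes. It is stationary and bounded by $2$. Using $\|\theta\|_2\ge\|K-\theta\|_2-\eta^2$, we obtain for every filter $\theta$
$$
\mathcal E_Y(\theta)-\mathcal E_Y(K)\ge\frac1{40}\Big(\|K-\theta\|_2+\int|K-\theta|\,d\mu\Big)-\eta^2 .
$$
Hence (5) implies $\Delta(L,V,Y)\ge\eta/80>\varepsilon$.

Now let $V$ be a random space, independent of $(L,\mu)$, of dimension at most $10^{-7}n\eta^{-2}\log\tau$. By Lemma 10 and Fubini's theorem, some fixed pair $(L,\mu)$ satisfies (5) with probability at least $\frac12$ over $V$. For the corresponding process, $\mathbb P(\Delta(L,V,Y)\le\varepsilon)\le\frac12<\frac23$. ∎
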